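# The Price of Threshold Policies under Fairness Interventions and Imitative Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Zhang et al. (2022), unqualified individuals pay a private cost to imitate the feature distribution of qualified ones, and a decision maker chooses group-dependent thresholds under an exact fairness constraint. We determine how much utility the restriction to thresholds can lose, assuming monotone likelihood ratios and allowing arbitrary cost distributions. With $m\ge2$ groups, the worst-case ratio between the best fair policy and the best fair threshold policy is exactly $m$ under equal opportunity. Under demographic parity, measured before manipulation, it depends on a bound $\kappa$ on an explicit manipulability index: it equals $1+\kappa+\dots+\kappa^{m-1}$ for $\kappa\le1$ and is infinite for $\kappa>1$. We then analyze, under equal opportunity, an extension that Zhang et al. left open, in which individuals choose among $k+1$ ordered distributions. If accepting everyone has non-negative utility, the worst-case ratio is exactly $m\Lambda_k$, for explicit constants $\Lambda_k\sim k\ln k$. Without this condition it is $(\frac14+o(1))\,mk^2\ln k$.

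## 1. Introduction

Decisions in lending, hiring and admissions are often made by comparing a score with a threshold. When individuals do not react to the policy, this loses nothing: group-dependent thresholds remain optimal under equal opportunity (`EqOpt`) and demographic parity (`DP`) (Corbett-Davies et al., 2017; Zhang et al., 2020).

Zhang et al. (2022) carried threshold policies into a strategic setting. There, an unqualified individual can pay to draw features from the qualified distribution, for example by hiring a substitute for an exam. They characterized the best fair thresholds and studied when fairness encourages or discourages manipulation. They also proposed, as future work, a model of partial imitation with a sequence of increasingly good distributions.

In this setting a threshold has a drawback. Among policies with a given selection rate, it separates the qualified from the unqualified best, so it also offers the largest reward for imitation. An unconstrained decision maker can reduce this reward by moving the threshold. A fairness constraint ties the thresholds together and prevents doing so group by group.

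This paper asks how far the best fair threshold policy can be improved. We call the worst-case ratio of the two optimal utilities the *price of thresholds*. Under monotone likelihood ratios, we obtain the following for $m$ groups.

1. In the original model, we find the exact price under both `EqOpt` and `DP` as a function of a manipulability index (Sec. 4, Thm. 4.2). For two groups, the utility can be improved by a factor arbitrarily close to 2, and no more, under `EqOpt`. Under `DP` the factor is unbounded. The lower bounds satisfy both standing assumptions of Zhang et al.
2. We formalize partial imitation with $k+1$ distributions and find the price under `EqOpt`.
   - For majority-qualified populations it is exactly $m\Lambda_k$, where $\Lambda_1=1$, $\Lambda_2=4$, $\Lambda_3\approx8.24$ and $\Lambda_k\sim k\ln k$ (Sec. 5, Thm. 5.1).
   - For general populations it is $(\frac14+o(1))\,mk^2\ln k$ as $k\to\infty$ (Sec. 6, Thm. 6.1).
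3. In the finite lower bounds, the better policy is monotone and the same for all groups. It combines one cutoff with a lottery.

All proofs are in the appendix.

## 2. Related Work

Strategic classification was formulated as a Stackelberg game by Hardt et al. (2016). The imitation model is due to Zhang et al. (2022), and Xie et al. (2024) added genuine improvement to it. Alhanouti & Naghizadeh (2025) studied fair policies when actions have random effects. These three works optimize over thresholds.

It is known that randomization can help against manipulation in other models (Braverman & Garg, 2020; Perez-Richet & Skreta, 2022; Qian & Yu, 2026). Zuo & Khalili (2026) use it to obtain individual fairness. We know of no earlier bound on its value in the imitation model.

Our arguments draw on pricing theory. Malueg & Snyder (2006) showed that price discrimination across $m$ markets gains a factor of at most $m$, and that this is tight; see also Bergemann et al. (2022). Our factor $m$ is the analogue, and our examples use the standard device of placing buyers at widely separated scales. Partial imitation resembles the sale of ordered items (Chawla et al., 2022). The order $k\log k$ in Lemma 5.2 corresponds to the known logarithmic gap between subadditive pricing and item pricing (Chawla et al., 2019). The exact constant for nested menus, and the $k^2\ln k$ behavior in Thm. 6.1, appear to be new.

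The number $\Lambda_k/k$ is the sharp constant of Vovk & Wang (2020) for merging $k$ dependent p-values by their harmonic mean. In our terms, their result treats a single bundle. We extend it to nested bundles by combining the piecewise linear dual functions of Embrechts & Puccetti (2006) with ironing in the manner of Myerson (1981). The extremal distribution is the usual one from that literature, built on a theorem of Wang & Wang (2011).

## 3. Problem Formulation

Group $s\in\{1,\dots,m\}$ makes up a fraction $n_s>0$ of the population and has qualification rate $\alpha_s\in(0,1)$. It has feature densities $p_{s,0},\dots,p_{s,k}$, which we call *levels*. Qualified individuals draw their features from level $k$. The model of Zhang et al. (2022) is the case $m=2$, $k=1$.

**Assumption 3.1.** The densities of each group are continuous and positive on a common open interval, and vanish outside it. Each ratio $p_{s,l+1}/p_{s,l}$ is strictly increasing on that interval.

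This assumption holds throughout. A policy accepts a member of group $s$ with feature $x$ with probability $\pi_s(x)$. Its true positive rate and its *shortfall* at level $l$ are

$$t_s=\int\pi_s\,p_{s,k},\qquad z_{s,l}=t_s-\int\pi_s\,p_{s,l}.$$

**Best response.** An unqualified individual has private costs $0=C_0\le C_1\le\dots\le C_k$, with an arbitrary group-dependent joint law. Write $\gamma_l=C_{l+1}-C_l$. After seeing the policy, and before features are drawn, the individual picks the level $J$ that minimizes $z_{s,l}+C_l$. Ties go to the highest level. The individual remains unqualified.

**Utility.** The decision maker gains $u_+>0$ for each qualified individual accepted and loses $u_->0$ for each unqualified one. Put

$$\delta_u=\frac{u_-}{u_++u_-},\qquad B_s=n_su_-(1-\alpha_s),\qquad \lambda_s=n_su_+\alpha_s-B_s,\qquad \lambda=\sum_s\lambda_s.$$

Let $\mathbb E_s$ average over the unqualified members of group $s$. The expected utility is

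$$U=\sum_s\big(\lambda_st_s+B_s\,\mathbb E_s[z_{s,J}]\big).\tag{1}$$

Accepting everyone yields $\lambda$. The population is *majority-qualified* if $\lambda\ge0$.

**Fair policies.** Let $\mathcal P_s=\beta_sp_{s,k}+(1-\beta_s)p_{s,0}$, where $\beta_s=1$ for `EqOpt` and $\beta_s=\alpha_s$ for `DP`. A policy is *fair* if its *rate* $r=\int\pi_s\mathcal P_s$ is the same in all groups. As in Zhang et al., `DP` refers to features before manipulation. We consider `DP` only for $k=1$.

**The price of thresholds.** Let OPT be the supremum of $U$ over fair policies. Let THR be its supremum over fair policies of the form $\mathbf 1(x\ge\theta_s)$, with $\theta_s\in[-\infty,\infty]$. Note that $\mathrm{THR}\ge\max\{0,\lambda\}$. The *price* of a class of instances is the least $c$ such that $\mathrm{OPT}\le c\cdot\mathrm{THR}$ throughout the class, or $\infty$ if there is none.

The following is a form of the Neyman–Pearson lemma.

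**Lemma 3.2.** *Let $\Delta_{s,l}(r)$ be the shortfall of the threshold policy with rate $r\in[0,1]$. It is continuous and concave in $r$, vanishes at $r=0$ and $r=1$, and is non-increasing in $l$. Every policy with rate $r$ has $z_{s,l}\le\Delta_{s,l}(r)$.*

## 4. Impact of the threshold restriction in the original model

Let $k=1$. Write $z_s=z_{s,0}$, $\Delta_s=\Delta_{s,0}$ and $\overline\Delta_s=\max_r\Delta_s(r)$. Let $F_s$ be the CDF of the cost $C_1$ in group $s$. Substituting $t_s=r+(1-\beta_s)z_s$ in (1) gives the utility of a fair policy:

$$U=\lambda r+\sum_sG_s(z_s),\qquad G_s(z)=B_s\,z\,\big(\omega_s-F_s(z)\big).\tag{2}$$

Here $\omega_s=1$ under `EqOpt` and $\omega_s=\alpha_s/\delta_u$ under `DP`.

A threshold forces $z_s=\Delta_s(r)$. Mixing it with the constant policy $r$ preserves the rate and gives any $z_s\in[0,\Delta_s(r)]$.

*Motivating example.* Take two equal groups with $\alpha_s=\frac12$ and $u_+=u_-=1$. Let $p_{s,1}(x)=2x$ and $p_{s,0}(x)=2(1-x)$ on $(0,1)$, so $\overline\Delta_s=\frac12$. Costs are uniform on $[0,\frac12]$ in group 1 and on $[1,2]$ in group 2. For non-negative shortfalls, under either constraint,

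$$U=\tfrac14\big(z_1(1-2z_1)+z_2\big).$$

Fair thresholds force $z_1=z_2$. The best choice is $z_1=z_2=\frac12$, which gives $U=\frac18$ and makes every unqualified member of group 1 manipulate.

Now mix group 1's threshold equally with the constant policy. Then $z_1=\frac14$, only half of its unqualified members manipulate, and $U=\frac5{32}$, the unconstrained optimum. Within threshold policies, fairness costs a fifth of the utility and doubles manipulation. Among all policies it does neither.

**Definition 4.1.** The *manipulability index* of an instance is $\max_sF_s(\overline\Delta_s)/\omega_s$.

The numerator is the largest manipulation probability that any policy can induce in group $s$. The index is at most 1 under `EqOpt`. It is also at most 1 under `DP` if every $\alpha_s\ge\delta_u$.

**Theorem 4.2.** *Let $k=1$, $m\ge2$ and $\kappa>0$, and consider the instances with manipulability index at most $\kappa$.*

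1. *If $\kappa\le1$, the price is exactly $1+\kappa+\dots+\kappa^{m-1}$, under both `EqOpt` and `DP`. In particular, the price over all instances under `EqOpt` is $m$.*
2. *If $\kappa>1$, the price under `DP` is infinite.*

*The lower bounds hold even when costs have densities and $(zF_s(z))'$ is finite and non-decreasing on $[0,\overline\Delta_s]$, which is Assumption 5.1 of Zhang et al. (2022).*

Thus under `DP` the price rises to $m$ at $\kappa=1$ and then jumps to infinity. The jump occurs because $G_s$ can then be negative, so that separating one group more sharply cancels the gain from another.

The theorem also gives a guarantee. Under `EqOpt`, if at most a tenth of the unqualified in each group can be induced to manipulate, thresholds obtain at least 90% of the optimum, for any number of groups.

## 5. Impact of partial imitation on majority-qualified populations

From here on the constraint is `EqOpt`. Put $y_1=y_2=1$. For $k\ge3$, let $y_k$ be the unique solution $y>1$ of

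$$k\,y\ln y=(y-1)(y+k-1).\tag{3}$$

Define $\Lambda_k=(y_k+k-1)^2/y_k$. Vovk & Wang (2020), whose variable is $y-1$, show that $\Lambda_k/(k\ln k)\to1$.

**Theorem 5.1.** *For all $m,k\ge1$, the price under `EqOpt` over majority-qualified populations is exactly $m\Lambda_k$.*

For $m=1$ the fairness constraint is vacuous. Thresholds are then optimal with two distributions, but one intermediate distribution already raises the price to 4.

To see why, regard $\gamma_l$ as an individual's willingness to pay to avoid step $l$, and the shortfall as the payment. In the worst case a threshold can charge for only one step in one group. A general policy can charge for nested bundles of steps. The next two lemmas give the exact gap.

**Lemma 5.2.** *Let $w_0\ge\dots\ge w_k=0$. Let $J\in\{0,\dots,k\}$ and $g_0,\dots,g_{k-1}\ge0$ be random, with $\sum_{l=J}^{i-1}g_l\ge w_J-w_i$ for all $i>J$. If $x\Pr(g_l>x)\le v$ for all $l$ and all $x>0$, then $\mathbb E[w_J]\le\Lambda_kv$.*

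**Lemma 5.3.** *There is a random vector $(\Gamma_0,\dots,\Gamma_{k-1})\ge0$ with sum 1 such that $x\Pr(\Gamma_l\ge x)\le1/\Lambda_k$ for all $l$ and all $x>0$.*

## 6. Impact of partial imitation on general populations

When $\lambda<0$, the first term of (1) is a cost that the shortfalls must cover. This raises the price by a factor of order $k$.

**Theorem 6.1.** *Let $P(m,k)$ be the price under `EqOpt` over all instances with $m$ groups and $k+1$ levels. For every $\varepsilon\in(0,\frac12)$,*

$$m\max_{1\le q\le k}(k-q+1)\Lambda_q\;\le\;P(m,k)\;\le\;\frac{m}{(1-\varepsilon)(1-2\varepsilon)}\left[\frac{(k+1)^2}{4}\ln\frac{2k}{\varepsilon}+k^2\right]+\frac{k}{\varepsilon^2}.$$

*Hence $P(m,k)=(\frac14+o(1))\,mk^2\ln k$ as $k\to\infty$, uniformly in $m$.*

One construction gives the lower bounds of both Thm. 5.1 and Thm. 6.1.

**Proposition 6.2.** *Let $1\le q\le k$ and $0<c<m(k-q+1)\Lambda_q$. There is an instance and a constant $\mu\in(0,1)$ such that the group-blind policy $\mu\mathbf 1(x\ge0)$ satisfies `EqOpt` and has utility greater than $c\cdot\mathrm{THR}$. If $q=k$, the instance has $\lambda=0$.*

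In this construction each of the levels $q,\dots,k$ is the highest affordable level for one type of individual. The shortfalls at those levels exactly cover the cost term. Every type then uses the first $q$ steps at its own scale.

The pairs of levels that contribute thus form a complete bipartite graph. The upper bound shows that in any instance the pairs that matter form a triangle-free graph. Mantel's theorem then gives the constant $\frac14$.

**Lemma 6.3.** *Let $w_0\ge\dots\ge w_k$, let $\bar S_0,\dots,\bar S_k\ge0$, and let $\eta\in(0,1)$. For $l<i$ put $d_{li}=w_l-w_i$ and define the possibly empty sets*

$$W_{li}=\big(\max\{\eta d_{li},\bar S_i\},\ \min\{d_{li},\bar S_l\}\big],\qquad W_l=\bigcup_{i>l}W_{li}.$$

*Then $\sum_l\int_{W_l}\frac{dx}{x}\le\frac{(k+1)^2}{4}\ln\frac2\eta$.*

## 7. Discussion

*Interpreting threshold analyses.* The theorems of Zhang et al. concern the best threshold policies, and our results do not contradict them. They show that lost utility or added manipulation found in such an analysis can be due to the policy class rather than to fairness.

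*Limitations.* The prices are worst-case ratios. The extremal instances use widely separated scales and have small absolute utilities. With several levels they also use dependent cost increments. The example in Sec. 4 shows that a gap remains with Beta features and uniform costs, but we make no empirical claim.

*Open cases.* We have not determined $P(m,k)$ exactly for fixed $k\ge2$. We have also not treated `DP` with $k\ge2$, or approximate fairness.

## References

Alhanouti, S. and Naghizadeh, P. Anticipating gaming to incentivize improvement: Guiding agents in (fair) strategic classification. arXiv:2505.05594, 2025.

Bergemann, D., Castro, F., and Weintraub, G. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*, 2022.

Braverman, M. and Garg, S. The role of randomness and noise in strategic classification. In *FORC*, 2020.

Chawla, S., Teng, Y., and Tzamos, C. Buy-many mechanisms are not much better than item pricing. In *EC*, 2019.

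Chawla, S., Rezvan, R., Teng, Y., and Tzamos, C. Pricing ordered items. In *STOC*, 2022.

Corbett-Davies, S., Pierson, E., Feller, A., Goel, S., and Huq, A. Algorithmic decision making and the cost of fairness. In *KDD*, 2017.

Embrechts, P. and Puccetti, G. Bounds for functions of dependent risks. *Finance and Stochastics*, 10:341–352, 2006.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. In *ITCS*, 2016.

Malueg, D. and Snyder, C. Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization*, 2006.

Mantel, W. Problem 28. *Wiskundige Opgaven*, 10:60–61, 1907.

Myerson, R. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

Perez-Richet, E. and Skreta, V. Test design under falsification. *Econometrica*, 2022.

Qian, P. and Yu, S. H. Screening AI-equipped applicants. arXiv:2610.34508, 2026.

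Vovk, V. and Wang, R. Combining p-values via averaging. *Biometrika*, 2020. arXiv:1212.4966.

Wang, B. and Wang, R. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360, 2011.

Xie, T., Zuo, Z., Khalili, M. M., and Zhang, X. Learning under imitative strategic behavior with unforeseeable outcomes. arXiv:2405.01797, 2024.

Zhang, X., Tu, R., Liu, Y., Liu, M., Kjellström, H., Zhang, K., and Zhang, C. How do fair decisions fare in long-term qualification? In *NeurIPS*, 2020.

Zhang, X., Khalili, M. M., Jin, K., Naghizadeh, P., and Liu, M. Fairness interventions as (dis)incentives for strategic manipulation. In *ICML*, 2022.

Zuo, Z. and Khalili, M. M. Individual fairness in strategic classification. arXiv:2602.05084, 2026.

# Appendix

## A. Proofs

We drop the group index when working within one group.

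### A.1. Proofs for Section 3

**Proof of Lemma 3.2.** The rate decreases continuously and strictly as the threshold crosses the feature interval. This gives continuity, and all claims at $r\in\{0,1\}$ are immediate.

For $0<r<1$, let $\theta$ be the threshold with rate $r$. The function $(p_k-p_l)/\mathcal P$ is non-decreasing, both under `EqOpt` and under `DP` with $k=1$. If $c$ is its value at $\theta$, then

$$\big(\mathbf 1(x\ge\theta)-\pi\big)\big(p_k-p_l-c\mathcal P\big)\ge0.$$

Integrating gives $z_l\le\Delta_l(r)$ for every $\pi$ with rate $r$. Applying this to a mixture of two thresholds gives concavity. The likelihood ratio order implies stochastic dominance, which gives monotonicity in $l$. □

### A.2. Proofs for Section 4

**Proof of Theorem 4.2.**

*Upper bound for $\kappa\le1$.* Suppose first that $\lambda\le0$. Fix a fair policy with rate $r^*$. We have $G_s\le0$ on $(-\infty,0]$ and $G_s\ge0$ on $[0,\overline\Delta_s]$. So groups with $z_s\le0$ can be ignored, both in bounding $U$ from above and in bounding THR from below.

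For each remaining group, put $h_s=G_s(z_s)$, and let $r_s\in(0,r^*]$ be the least rate with $\Delta_s(r_s)=z_s$. Label these groups so that $r_1\le\dots\le r_n$, and put $r_0=0$. Define

$$H(r)=\lambda r+\sum_{s\le n}h_s\min\{1,r/r_s\}.$$

Then $U\le H(r^*)$. Consider the threshold policy with rate $r_j$.

- If $s\ge j$, then $z_sr_j/r_s\le\Delta_s(r_j)\le z_s$. Since $F_s$ is non-decreasing, group $s$ contributes at least $h_sr_j/r_s$.
- If $s<j$, concavity on $[r_s,r^*]$ gives $\Delta_s(r_j)\ge z_s$. Group $s$ contributes at least $(1-\kappa)B_s\omega_sz_s\ge(1-\kappa)h_s$.

Therefore $\mathrm{THR}\ge H(r_j)-\kappa\sum_{s<j}h_s$.

The successive slopes of $H$ are $\ell_j=\lambda+\sum_{s>j}h_s/r_s$ for $j=0,\dots,n$. They are non-increasing, and $\ell_n\le0$. Let $j^*$ be the least index with $\ell_{j^*}\le0$, so that $H$ is maximized at $r_{j^*}$. For $j<j^*$,

$$H(r_j)=\sum_{s\le j}h_s+r_j\ell_j\ge\sum_{s\le j}h_s.$$

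Hence $H(r_j)\le\mathrm{THR}+\kappa H(r_{j-1})$ for $1\le j\le j^*$. Since $H(0)=0$ and $j^*\le m$, we get $U\le(1+\dots+\kappa^{m-1})\,\mathrm{THR}$.

If $\lambda>0$, write $\lambda r=\lambda-\lambda(1-r)$ and apply the same argument in the variable $1-r$. It gives $U-\lambda\le(1+\dots+\kappa^{m-1})(\mathrm{THR}-\lambda)$, which implies the claim.

*Lower bound for $\kappa\le1$.* Let $\alpha_s=\delta_u$, so that $\lambda=0$ and $\omega_s=1$. Fix $M\ge1$ and $\xi\in(0,1)$. Take a positive integer $L$ with $(1-\xi)^L\le\xi$, and put $N_s=2L^{m-s}-1$. On $(-1,1)$ define

$$p_{s,1}=\tfrac12\big(1+(1-\beta_s)f_s\big),\qquad p_{s,0}=\tfrac12\big(1-\beta_sf_s\big),\tag{4}$$

with $f_s(x)=x^{N_s}$. Assumption 3.1 holds. Each $\mathcal P_s$ is uniform, so fair thresholds share one value $\theta\in[-1,1]$. Its shortfall is $\overline\Delta_sv_s$, where $v_s=1-\theta^{N_s+1}$ and $\overline\Delta_s=1/(2N_s+2)$.

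Let $F_s(z)=\min\{1,\kappa(z/\overline\Delta_s)^M\}$ for $z\ge0$. The index is $\kappa$, and the cost condition in the theorem holds. Choose the $n_s$ so that $B_s\overline\Delta_s=K\kappa^{s-1}$ for a constant $K>0$. A fair threshold has utility

$$K\sum_s\kappa^{s-1}\varphi(v_s),\qquad\varphi(v)=v(1-\kappa v^M).$$

On $[0,1]$ the function $\varphi$ is $M$-Lipschitz and at most 1, with $\varphi(0)=0$ and $\varphi(1)=1-\kappa$.

Let $j$ be the largest index with $v_j>\xi$, or $j=1$ if there is none. Then $v_s\le\xi$ for $s>j$. By the choice of $L$, $v_s\ge1-\xi$ for $s<j$. The utility is therefore at most

$$K\Big[(1-\kappa)\sum_{s<j}\kappa^{s-1}+\kappa^{j-1}+mM\xi\Big]=K(1+mM\xi).$$

For $v\in(0,1)$, the fair policy $\frac{1-v}2+v\mathbf 1(x\ge0)$ has utility $K\varphi(v)\sum_s\kappa^{s-1}$. Let $\xi\to0$, then $M\to\infty$, then $v\to1$.

*Lower bound for `DP` with $\kappa>1$.* It suffices to treat $m=2$, since splitting a group into identical copies preserves THR and does not decrease OPT.

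Take $\alpha_1=\delta_u/\kappa$ and $\alpha_2>\delta_u$, and choose $n_1,n_2$ so that $\lambda=0$. Use (4) with $f_1(x)=x$ and $f_2(x)=\nu x$, where $\nu\in(0,1]$ satisfies $B_2\omega_2\nu\le B_1(1-1/\kappa)$. Let $F_1(z)=z/(z+\xi)$, and let group 2's cost be uniform on $[1,2]$. The index is below $\kappa$. The cost condition holds because $z^2/(z+\xi)$ is smooth and convex.

Fair thresholds have $z_2=\nu z_1\ge0$. Since $z^2/(z+\xi)\ge z-\xi$, (2) gives

$$U\le B_1\big(\xi-(1-1/\kappa)z_1\big)+B_2\omega_2\nu z_1\le B_1\xi.$$

The fair policy $\pi_1=\frac12$, $\pi_2=\mathbf 1(x\ge0)$ has utility $B_2\omega_2\nu/4$, which does not depend on $\xi$. Let $\xi\to0$. □

### A.3. Proofs for Section 5

The function $k\ln y-(y-1)(y+k-1)/y$ vanishes at $y=1$ and tends to $-\infty$. Its derivative is $-(y-1)(y-k+1)/y^2$. So for $k\ge3$, equation (3) has a unique root $y_k>1$, and $y_k>k-1$.

**Proof of Lemma 5.2.** Let $\bar w$ be the greatest convex minorant of $w$ on $\{0,\dots,k\}$, and put $e_l=\bar w_l-\bar w_{l+1}$. The $e_l$ are non-negative and non-increasing.

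Call $c$ a *contact* if $\bar w_c=w_c$. Both $0$ and $k$ are contacts, and $\bar w$ is affine between consecutive contacts. So if $i<k$ and $c$ is the last contact with $c\le i$, then

$$w_c=\sum_{l\ge c}e_l\le ke_c=ke_i.\tag{5}$$

Fix $y>1$, put $\sigma=(y+k-1)/(y-1)>1$, and define

$$\phi_l(g)=\min\big\{ke_l,\ (e_l+\sigma(g-e_l))_+\big\}.$$

We claim that $w_J\le\sum_l\phi_l(g_l)$. Call $l$ *saturated* if $\phi_l(g_l)=ke_l$. Suppose $c>J$ is a contact and no index in $[J,c)$ is saturated. Then

$$\sum_{l=J}^{c-1}\phi_l(g_l)\ge\sum_{l=J}^{c-1}\big(e_l+\sigma(g_l-e_l)\big)\ge(\bar w_J-w_c)+\sigma(w_J-\bar w_J)\ge w_J-w_c.\tag{6}$$

The claim is trivial if $J=k$. If no index $l\ge J$ is saturated, it follows from (6) with $c=k$. Otherwise let $i\ge J$ be the first saturated index, and let $c$ be as in (5), so that $\phi_i(g_i)\ge w_c$. If $c\le J$, this is already at least $w_J$. If $c>J$, add (6). This proves the claim.

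If $e_l=0$, then $\phi_l=0$. Otherwise $\phi_l(0)=0$, and $\phi_l$ is constant except on the interval from $ke_l/(y+k-1)$ to $y$ times that value, where it has slope $\sigma$. Hence

$$\mathbb E[\phi_l(g_l)]=\int\phi_l'(x)\Pr(g_l>x)\,dx\le\sigma v\ln y.$$

Summing over $l$ gives

$$\mathbb E[w_J]\le\frac{k(y+k-1)\ln y}{y-1}\,v.$$

For $k\ge3$, take $y=y_k$ and use (3). For $k\le2$, let $y\downarrow1$; the factor tends to $k^2=\Lambda_k$. □

**Proof of Lemma 5.3.** We use the following theorem of Wang & Wang (2011). *If a law has a monotone density on $[a,b]$ and its mean lies in $[a+\frac{b-a}k,\ b-\frac{b-a}k]$, then there are $k$ random variables with this law whose sum is constant.*

The case $k=1$ is trivial. For $k\ge2$, put $\eta=1/(y_k+k-1)$ and $\zeta=y_k\eta=1-(k-1)\eta$. Build a finite measure on the simplex from two parts.

1. For $k\ge3$, consider the law with density proportional to $x^{-2}$ on $[\eta,\zeta]$. By (3), its mean is $\eta y_k\ln y_k/(y_k-1)=1/k=\eta+(\zeta-\eta)/k$. The theorem gives a coupling of $k$ copies with sum 1. Give it mass $1/\eta-1/\zeta$. For $k=2$ this part is empty.
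2. Let $Z\in[\zeta,1]$ satisfy $\Pr(Z\ge x)=\zeta/x$ on that interval. For each $l$, take the vector with $Z$ in position $l$ and $(1-Z)/(k-1)$ elsewhere, and give its law mass $1/\zeta$.

The total mass is $1/\eta+(k-1)/\zeta=1/(\eta\zeta)=\Lambda_k$.

For $\eta<x\le1$, the event $\{\Gamma_l\ge x\}$ has mass $1/x$. For $0<x\le\eta$, its mass is $\Lambda_k-\frac{k-1}{1-(k-1)x}$. This is at most $1/x$ exactly when $x(1-(k-1)x)\le\eta\zeta$. That inequality is an equality at $x=\eta$. Its left side increases on $[0,\eta]$, because $y_k\ge k-1$ gives $\eta\le1/(2k-2)$.

Dividing the measure by $\Lambda_k$ completes the proof. □

Both remaining upper bounds use the following reduction to monotone shortfalls.

**Lemma A.1.** *Fix a group and a policy with true positive rate $t^*$, and put $w_l=(\min_{j\le l}z_j)_+$. Then $w_0\ge\dots\ge w_k=0$, $w_l\le\Delta_l(t^*)$ and $z_J\le w_J$. Moreover, for $J\le i\le i'\le k$,*

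$$w_J-w_i\le\sum_{l=J}^{i-1}\min\{\gamma_l,\ w_l-w_{i'}\}.\tag{7}$$

*Proof.* The first two claims follow from $z_k=0$ and Lemma 3.2.

Optimality of $J$ gives $z_j\ge z_J+C_J-C_j$ for all $j$. Taking $j\le J$ shows $w_J=(z_J)_+$. Taking $j\le i$ shows $w_i\ge w_J-(C_i-C_J)$.

This proves (7) when every minimum equals $\gamma_l$. Otherwise, let $j$ be the first index where it does not. The sum is then at least $(w_J-w_j)+(w_j-w_{i'})\ge w_J-w_i$. □

**Proof of Theorem 5.1.** The lower bound is Proposition 6.2 with $q=k$, proved below.

For the upper bound, fix a fair policy with rate $t^*$ and put $V=\mathrm{THR}-\lambda t^*\ge0$. Fix a group $s$, a level $l<k$, and $0<x<w_l$. Since $\Delta_l(t^*)>x>\Delta_l(1)$, some $t\ge t^*$ has $\Delta_l(t)=x$.

Under the fair threshold policy with rate $t$, an individual with $\gamma_l>x$ strictly prefers level $l$ to every higher level. That individual's shortfall is therefore at least $x$. All other shortfalls are non-negative, and $\lambda t\ge\lambda t^*$. By (1),

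$$B_s\,x\Pr(\gamma_l>x)\le V.$$

Put $g_l=\min\{\gamma_l,w_l\}$. By (7) with $i'=k$, Lemma 5.2 applies with $v=V/B_s$. It gives $B_s\mathbb E_s[w_J]\le\Lambda_kV$. Summing over groups,

$$U\le\lambda t^*+m\Lambda_kV\le m\Lambda_k\,\mathrm{THR}.\qquad\square$$

### A.4. Proofs for Section 6

**Proof of Proposition 6.2.** Fix $\xi\in(0,\frac14)$. Throughout, $i$ ranges over $\{q,\dots,k\}$.

*Parameters.* Put $d_{s,i}=\xi^{\,q(s(k+1)-i+1)}$, and define

$$a_{s,l}=d_{s,k},\quad b_l=\xi^{l+1}\quad(l<q),\qquad\qquad a_{s,i}=d_{s,k}-d_{s,i},\quad b_i=0.$$

Then $a_{s,0}=\dots=a_{s,q-1}>a_{s,q}>\dots>a_{s,k}=0$. The integers $s(k+1)-i+1$ are distinct and at least 2. So for $l<q$ we have $d_{s,i}\le\xi b_l$, and the ratios $b_l/d_{s,i}$ are distinct integer powers of $\xi$.

*Features.* Choose an odd $N$ with $2/(N+1)<\xi\min_{s,i}d_{s,i}$. On $(-1,1)$, using the real $N$-th root, let

$$p_{s,l}(x)=\tfrac12\big(1-a_{s,l}\,x^{1/N}-b_l\,x^N\big).$$

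These are positive densities. With $h=x^{1/N}$ and $n=N^2$,

$$1-\frac{p_l}{p_{l+1}}=\frac{(a_l-a_{l+1})h+(b_l-b_{l+1})h^n}{1-a_{l+1}h-b_{l+1}h^n}.$$

The two coefficients in the numerator are non-negative and not both zero. The function $h^n/(1-ah-bh^n)$ is strictly increasing, since its derivative has the sign of $h^{n-1}(n-(n-1)ah)$. The first coefficient is non-zero only when $b_{l+1}=0$, and $h/(1-ah)$ is also strictly increasing. So Assumption 3.1 holds.

Level $k$ is uniform in every group, so fair thresholds share one value $\theta\in[-1,1]$. Its rate is $t=(1-\theta)/2$, and its shortfalls are

$$z_{s,l}=a_{s,l}Q_1+b_lQ_2,\qquad Q_1=\tfrac12\int_{|\theta|}^1x^{1/N}dx,\qquad Q_2=\tfrac12\int_{|\theta|}^1x^Ndx.$$

We have $Q_1\le t$, and $Q_1/Q_2\to1$ as $|\theta|\to1$. Choose $t^*\in(0,\frac12)$ so small that

$$b_{q-1}Q_2\le2t^*\quad\Longrightarrow\quad Q_1\le2Q_2.\tag{8}$$

*Costs and population.* Let $\Gamma$ be the vector of Lemma 5.3 in dimension $q$. An unqualified individual of type $(s,i)$ has

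$$\gamma_l=(1+\xi)\,t^*d_{s,i}\,\Gamma_l\quad(l<q),\qquad\gamma_l=0\quad(q\le l<i),\qquad\gamma_l=2\quad(l\ge i).$$

Give all groups one qualification rate $\alpha$. Choose group sizes and type frequencies so that $B_s\Pr_s(\text{type }i)=K/d_{s,i}$ for a constant $K>0$. Choose $\alpha$ so that

$$\frac{u_+\alpha}{u_-(1-\alpha)}=1-\frac{\sum_{s,i}a_{s,i}/d_{s,i}}{\sum_{s,i}1/d_{s,i}}.$$

Then $\lambda=-K\sum_{s,i}a_{s,i}/d_{s,i}$, which is zero if $q=k$. By (1), a fair policy with rate $t$ has utility

$$U=K\sum_{s,i}\frac{\mathbb E[z_{s,J}-a_{s,i}t\mid\text{type }(s,i)]}{d_{s,i}}.\tag{9}$$

*The lottery policy.* The policy $2t^*\mathbf 1(x\ge0)$ is fair with rate $t^*$. Its shortfalls are $z_{s,l}=t^*(Na_{s,l}+b_l)/(N+1)$, so $|z_{s,l}/t^*-a_{s,l}|\le1/(N+1)$.

Type $(s,i)$ never picks a level above $i$. For $q\le j\le i$,

$$z_{s,j}+C_j\ge t^*\Big(a_{s,0}+\xi d_{s,i}-\frac1{N+1}\Big)>z_{s,0}.$$

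Hence $J<q$, and $z_{s,J}\ge t^*(a_{s,i}+(1-\xi)d_{s,i})$. By (9),

$$U\ge Kt^*(1-\xi)\,m(k-q+1).\tag{10}$$

*Threshold policies.* Under a fair threshold, type $(s,i)$ picks either level $i$ or a level $l<q$. In the first case, $z_{s,J}-a_{s,i}t=a_{s,i}(Q_1-t)\le0$.

In the second case, comparison with level $i$ gives $b_{q-1}Q_2\le z_{s,l}-z_{s,i}\le C_i\le2t^*$. By (8),

$$z_{s,l}-a_{s,i}t\le d_{s,i}Q_1+b_lQ_2\le(1+2\xi)b_lQ_2.$$

Comparison with level $l+1$ gives $\gamma_l\ge z_{s,l}-z_{s,l+1}\ge(1-\xi)b_lQ_2$. That is,

$$\Gamma_l\ge x_{s,i,l}:=\frac{(1-\xi)\,b_lQ_2}{(1+\xi)\,t^*d_{s,i}}.$$

So (9) is at most

$$Kt^*\frac{(1+2\xi)(1+\xi)}{1-\xi}\sum_{s,i}\sum_{l<q}x_{s,i,l}\Pr(\Gamma_l\ge x_{s,i,l}).$$

If $Q_2=0$, the sum vanishes. Otherwise any two of the $x_{s,i,l}$ differ by a factor of at least $1/\xi$. Values above 1 contribute nothing. The largest remaining value contributes at most $1/\Lambda_q$, and the others contribute at most $\xi+\xi^2+\cdots$ in total. Thus

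$$\mathrm{THR}\le Kt^*\frac{(1+2\xi)(1+\xi)}{1-\xi}\Big(\frac1{\Lambda_q}+\frac\xi{1-\xi}\Big).$$

Compare with (10) and let $\xi\to0$. □

**Proof of Lemma 6.3.** Put $R=2/\eta$. For $u\in[0,1)$, let $\mathcal L_u=\{R^{u+n}:n\in\mathbb Z\}$. Then

$$\int_{W_l}\frac{dx}x=\ln R\int_0^1|W_l\cap\mathcal L_u|\,du.$$

It suffices to show that $\sum_l|W_l\cap\mathcal L_u|\le(k+1)^2/4$ for each $u$.

Build a graph on $\{0,\dots,k\}$. For each $l$ and each $x\in W_l\cap\mathcal L_u$, choose one $i>l$ with $x\in W_{li}$, and draw the edge $\{l,i\}$ with label $x_{li}=x$. Each $W_{li}$ contains at most one point of $\mathcal L_u$, so no edge is drawn twice. By construction, edges with the same lower endpoint have different labels.

Suppose $l<i<j$ form a triangle. Then $x_{ij}\le\bar S_i<x_{li}$, so $x_{ij}\le x_{li}/R$. Therefore

$$d_{ij}<x_{ij}/\eta\le x_{li}/2\le d_{li},$$

and so $d_{li}\le d_{lj}\le2d_{li}$. Both $x_{li}$ and $x_{lj}$ then lie in $(\eta d_{li},2d_{li}]$. This interval contains only one point of $\mathcal L_u$, a contradiction.

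By Mantel's theorem (1907), a triangle-free graph on $k+1$ vertices has at most $(k+1)^2/4$ edges. □

**Proof of Theorem 6.1.** The lower bound is Proposition 6.2. The asymptotic formula follows from the two bounds with $q=\lceil k/2\rceil$ and $\varepsilon=1/\ln k$. It remains to prove the upper bound.

Write $V=\mathrm{THR}$ and $\langle\cdot\rangle=\sum_sB_s\mathbb E_s[\cdot]$. Fix a fair policy with rate $t^*$ and response $J$, and take $w$ from Lemma A.1 in each group. Then

$$U\le U':=\lambda t^*+\langle w_J\rangle.$$

We may assume $U'>kV/\varepsilon^2$, since otherwise the bound holds.

*Step 1: a path of thresholds.* For $\tau\in[0,1]$, consider the fair threshold policy with rate $\tau t^*$. Let $j(\tau)$ be an individual's response to it, and put

$$D_l(\tau)=\Delta_l(\tau t^*),\qquad S_l(\tau)=D_l(\tau)-\tau w_l.$$

By concavity, $S_l\ge0$. Also $S_l$ is continuous, $S_l(0)=0$ and $S_k=0$. For any random level $I\ge j(\tau)$, (1) gives

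$$V\ge\tau\big(U'-\langle w_J-w_I\rangle\big)+\big\langle D_{j(\tau)}(\tau)-\tau w_I\big\rangle.\tag{11}$$

The last integrand is at least $S_I(\tau)\ge0$.

*Step 2: stopping the path.* Let

$$I_\tau=\max\Big\{J,\ \max_{\tau'\le\tau}j(\tau')\Big\},\qquad L(\tau)=\langle w_J-w_{I_\tau}\rangle.$$

Levels above $j(\tau)$ are strictly suboptimal at $\tau$, and they remain so nearby. So $I_\tau$ and $L$ are non-decreasing and right-continuous.

Level $j(0)$ has cost zero, so (7) gives $L(0)=0$. Taking $\tau=1$ and $I=I_1$ in (11) gives $L(1)\ge U'-V>(1-\varepsilon)U'$.

Let $\tau_0>0$ be the least $\tau$ with $L(\tau)\ge(1-\varepsilon)U'$. Using an independent coin, let $I$ equal either $I_{\tau_0}$ or its left limit, with the bias chosen so that

$$\langle w_J-w_I\rangle=(1-\varepsilon)U'.\tag{12}$$

For every $\tau<\tau_0$ we have $I\ge j(\tau)$, and (11) becomes

$$V\ge\varepsilon\tau U'+\big\langle D_{j(\tau)}(\tau)-\tau w_I\big\rangle.\tag{13}$$

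In particular, $\tau_0\le V/(\varepsilon U')<\varepsilon/k$.

*Step 3: bounds within a group.* Fix a group $s$. Put $v=V/B_s$, $d_{li}=w_l-w_i$ and $\bar S_l=\max_{[0,\tau_0]}S_l$. By (13) and continuity, $\Pr(I=i)\,\bar S_i\le v$ for each $i$. Since $\bar S_k=0$,

$$\mathbb E_s[\bar S_I]\le kv.\tag{14}$$

Define $g_l=\gamma_l-\tau_0d_{lI}$ if $J\le l<I$, and $g_l=0$ otherwise. When $J\le l<I$, we have $I=j(\tau_1)$ for some $\tau_1\le\tau_0$. Hence

$$\gamma_l\le D_l(\tau_1)-D_I(\tau_1)\le\bar S_l+\tau_0d_{lI}.$$

So $g_l\le\bar S_l$ always.

Now let $0<x<\bar S_l$, and choose $\tau<\tau_0$ with $S_l(\tau)=x$. Consider an individual with $g_l>x$, so that $l<I$. If $j(\tau)>l$, then

$$\gamma_l\le D_l(\tau)-D_{j(\tau)}(\tau)\le D_l(\tau)-\tau w_I=x+\tau d_{lI},$$

which contradicts $g_l>x$. So $j(\tau)\le l$, and this individual's integrand in (13) is at least $D_l(\tau)-\tau w_I\ge x$. Together with $g_l\le\bar S_l$, this gives

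$$x\Pr(g_l>x)\le v\qquad\text{for all }x>0.\tag{15}$$

*Step 4: summation.* Put $\eta=\varepsilon/k$, and define $W_{li}$ and $W_l$ as in Lemma 6.3. For $J\le l<I$, using $g_l\le\bar S_l$,

$$\min\{\gamma_l,d_{lI}\}\le\tau_0d_{lI}+\min\{g_l,d_{lI}\}\le(\tau_0+\eta)d_{lI}+\bar S_I+\int_{W_{lI}}\mathbf 1(g_l>x)\,dx.$$

Sum over these $l$ and apply (7) with $i=i'=I$. Since $d_{lI}\le w_J-w_I$ and $k(\tau_0+\eta)\le2\varepsilon$,

$$(1-2\varepsilon)(w_J-w_I)\le k\bar S_I+\sum_{l<k}\int_{W_l}\mathbf 1(g_l>x)\,dx.$$

The sets $W_l$ are deterministic. Taking expectations and using (14), (15) and Lemma 6.3,

$$(1-2\varepsilon)\,B_s\mathbb E_s[w_J-w_I]\le V\left[k^2+\frac{(k+1)^2}4\ln\frac{2k}\varepsilon\right].$$

Summing over the $m$ groups and substituting (12) gives the upper bound. □
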